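# On the smallest region where a correct linear model wins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke compared least squares with partially interpretable predictors that smooth, stack, and then report a linear formula. Each of their examples left a region of the covariate space on which least squares had the smaller mean-squared error. We ask how small the probability of this region can be made, in the worst case over the coefficients of a correct Gaussian linear model with known variance. We assume that the new feature vector falls in no proper subspace with positive probability. Unrestricted predictors can then make the probability arbitrarily small, but predictors that report a linear formula cannot. With two coefficients, their optimal value is the maximal Tyler shape depth of the features, which is $\sqrt2-1$ for a straight line with a uniform covariate. With $p\ge3$ centered elliptical features, it is the measure of a $45^\circ$ double cone, of order $2^{-p/2}/\sqrt p$. If the scatter of these features also matches the design, requiring a fixed proportional gain in integrated error at some coefficient vector raises the value to $\exp\{-\Theta(\sqrt p)\}$. Requiring admissibility instead raises it to an explicit number that tends to $0.157\ldots$ as $p\to\infty$.

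**KEYWORDS**

admissibility, convex integration, mean-squared error, partially interpretable predictor, shape depth

## 1 | INTRODUCTION

An analyst who wants both accuracy and a readable formula can process the data by a flexible method and use a linear model (LM) only at the end. Le and Clarke [13] advocate predictors of this kind. Their most successful one stacks bootstrapped kernel smoothers and regresses the fitted values on the features. On three datasets they plot its estimated mean-squared error (MSE) against the covariates, and it lies below that of the LM over most of the domain. All three times, however, they report a small region where the LM wins. They suggest that this is where the LM approximates the truth well.

Could a better construction remove the region? We study this when the LM is correct, so that it approximates the truth equally well everywhere. There is still room for improvement, since with three or more coefficients the integrated MSE (IMSE) of least squares can be lowered for all coefficient vectors at once; see Stein [19]. We find that the region cannot be made arbitrarily small, and that the obstacle is the linear formula reported at the end.

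It has long been known that the region cannot always be empty. Least squares is admissible at each single covariate value, by the argument of Hodges and Lehmann [11]. Efron and Morris [9] and Rao and Shinozaki [17] studied the damage that shrinkage does to individual components. De Luca and Magnus [8] described the eigenvalues of the MSE matrices of James–Stein and related estimators, and Huber and Leeb [12] showed that such estimators can predict poorly out of sample. Closest to our question are Brown [6] and Shinozaki [18], who ask when one estimator improves under every loss in a prescribed class of quadratic losses.

Here no class is prescribed. The winning region of the LM may move with the unknown coefficients, and only its probability is constrained. This is a nonconvex constraint on the MSE matrix, and we optimize under it over all estimators. To our knowledge, neither the optimal values nor their positivity for continuously distributed features has been established before. The exact values hold at every sample size.

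Section 2 sets up the problem and separates predictors with linear output from unrestricted ones. Section 3 gives the optimal values for two coefficients and for elliptical features. Section 4 evaluates them in examples, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 | MOTIVATION

Let $Y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p\ge2$, $\varepsilon\sim N(0,\sigma^2I)$, and $\sigma$ is known. The new feature vector $x$ has law $\mu$. **Throughout, $\mu$ gives mass zero to every proper linear subspace of $\mathbb R^p$.** This holds, for instance, for linearly independent polynomials in covariates that have a density.

The MSE of a predictor at $x$ is $E_\beta(\widehat Y(x)-x^\top\beta)^2$, and its IMSE is the average of the MSE over the design points. The LM predictor is $x^\top\widehat\beta$, with $\widehat\beta$ the least squares estimate. The worst-case size of its winning region is

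$$w(\widehat Y)=\sup_\beta\ \mu\{x:\ MSE(\widehat Y_{\rm LM}(x))\le MSE(\widehat Y(x))\}.$$

A predictor has *linear output* if $\widehat Y(x)=x^\top\delta$, where $\delta$ is any function of the data, possibly randomized. We then write $w(\delta)$, and put

$$w^*(\mu)=\inf_\delta w(\delta).$$

The predictors PC-LM, (STK,PC)-LM and STK,(PC-LM) of Le and Clarke [13] all have linear output, whatever the kernel, bandwidth or number of bootstrap samples.

### 2.1 | The gain matrix

Put $Z=\sigma^{-1}(X^\top X)^{1/2}\widehat\beta$, transform $\beta$ and $\delta$ in the same way, and replace $x$ by $\sigma(X^\top X)^{-1/2}x$. Then $Z\sim N(\theta,I_p)$, and the residuals act as independent randomization. All general proofs use these canonical coordinates.

For symmetric $A$, define

$$\ell(A)=\mu\{x:x^\top Ax\le0\},\qquad \mathcal C_\eta=\{A:\ell(A)<\eta\}\quad(\eta>0).$$

The function $\ell$ is invariant under positive scaling, upper semicontinuous, and nonincreasing in the semidefinite order $\preceq$. Hence $\mathcal C_\eta$ is an open cone that is closed upward. It contains every nonzero $A\succeq0$.

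The $x$ for which $x^\top\delta$ has finite MSE form a subspace. So either $w(\delta)=1$, or $\delta$ has finite second moments at every $\theta$, which we assume from now on. Then

$$w(\delta)=\sup_\theta\ell(D(\theta)),\qquad D(\theta)=I-E_\theta(\delta-\theta)(\delta-\theta)^\top .$$

For a vector field $g$, write

$$e(g)=\tfrac12(\nabla g+\nabla g^\top),\qquad G_g=-2e(g)-gg^\top .$$

We use two classical facts. If $\delta=Z+g(Z)$ with $g$ Lipschitz, the identity of Stein [20] gives

$$D(\theta)=E_\theta G_g(Z).\tag{1}$$

For any $\delta$, the bias $b(\theta)=E_\theta\delta-\theta$ is smooth, and

$$D(\theta)\preceq G_b(\theta).\tag{2}$$

Indeed, ${\rm Var}(x^\top\delta)\ge2\,{\rm Cov}(x^\top\delta,x^\top Z)-|x|^2=|x|^2+2x^\top e(b)x$.

### 2.2 | A first theoretical result

**Theorem 2.1.** *(the cost of a linear output).*

1. *Over all predictors, $\inf w(\widehat Y)=0$.*
2. *Over predictors with linear output, $w^*(\mu)>0$.*

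*Proof of Clause 1.* Since $\mu$ has no atoms, some measurable $t(x)$ is uniform on $[0,1]$. Let $\phi$ be smooth and 1-periodic, with $\phi'=1$ outside a set of length $\eta$ in each period. Put

$$\widehat Y(x)=x^\top Z-\kappa^2x_1\phi(\kappa Z_1+t(x)).$$

By Stein's identity, the MSE of the LM minus that of $\widehat Y$ is

$$2\kappa^3x_1^2\{\phi'(\kappa\theta_1+t(x))+O(\kappa)\},$$

uniformly in $x$ and $\theta$. As $x_1\neq0$ almost surely, $w(\widehat Y)\le\eta$ for small $\kappa>0$.

*Proof of Clause 2.* Normalize $x$ to unit length and let $S$ be its support. The restrictions $q$ of quadratic forms to $S$ make up a finite-dimensional space, which we give the supremum norm. Its unit ball is equicontinuous, and $\int|q|\,d\mu\ge c\|q\|$ for some $c>0$.

Balls of a fixed radius centered in $S$ have mass bounded below. Hence, for any $\epsilon'>0$, a sufficiently small value of $\mu(q\le0)$ forces $q\ne0$ and $q\ge-\epsilon'\|q\|$. It then also forces $\int q\,d\mu\ge(c-2\epsilon')\|q\|$.

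Let $\Sigma_0=\int xx^\top d\mu\succ0$ and fix $\epsilon>0$. By (2) and the preceding paragraph, if $w(\delta)$ is below a positive threshold depending only on $\epsilon$ and $\mu$, then everywhere

$$T:={\rm tr}(\Sigma_0G_b)>0,\qquad x^\top G_bx\ge-\epsilon T\quad(x\in S).\tag{3}$$

We show that (3) is impossible for small $\epsilon$. Constants $C$ below depend only on $\mu$.

Let $\zeta$ equal one on a ball of radius $r$ and vanish outside the concentric ball of radius $2r$, with $0\le\zeta\le1$ and $|\nabla\zeta|\le1/r$. Integration by parts gives

$$\int\zeta^2(T+b^\top\Sigma_0b)=4\int\zeta\,\nabla\zeta^\top\Sigma_0b.\tag{4}$$

By Cauchy–Schwarz, $\int\zeta^2|b|^2\le Cr^{p-2}$. Thus

$$\|b\|_*:=\sup_{z,r}\ r\operatorname*{avg}_{B(z,r)}|b|<\infty.$$

Using (4) again, the average of $T$ over any ball of radius $r$ is at most $C\|b\|_*/r^2$.

Choose $x_1,\dots,x_{2p-1}\in S$ such that any $p$ of them are linearly independent. This is possible because finite unions of proper subspaces are $\mu$-null. For $R>0$, let $\mathcal M_jf(\theta)$ be the average of $f(\theta+tx_j)$ over $|t|\le R$.

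By (3), the derivative of $t\mapsto x_j^\top b(\theta+tx_j)$ is at most $\epsilon T(\theta+tx_j)$. Bound its value at $0$ from above using $t<0$, and from below using $t>0$. Averaging in $t$ gives

$$|x_j^\top b|\le2\mathcal M_j(|b|+\epsilon RT).$$

If $J$ is any set of at most $p-1$ indices, the remaining $x_j$ span $\mathbb R^p$. Therefore

$$|b|\le C\sum_{j\notin J}\mathcal M_j(|b|+\epsilon RT).$$

Apply this $p$ times, in each term taking $J$ to be the indices already used. With sums over distinct indices,

$$|b|\le C\sum\mathcal M_{j_1}\cdots\mathcal M_{j_p}|b|+C\epsilon R\sum_{k=1}^p\sum\mathcal M_{j_1}\cdots\mathcal M_{j_k}T.$$

Each term of the first sum averages $|b|$ over a parallelepiped of volume at least $R^p/C$ inside a ball of radius $pR$. It is therefore at most $C\|b\|_*/R$. Each term of the second sum is an average of translates of $T$. Hence

$$r\operatorname*{avg}_{B(z,r)}|b|\le C\|b\|_*\,(r/R+\epsilon R/r).$$

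Taking $R=r/\sqrt\epsilon$ gives $\|b\|_*\le2C\sqrt\epsilon\,\|b\|_*$. For small $\epsilon$ this forces $b=0$. Then $T=0$, contradicting (3). □

## 3 | COMPARING WINNING REGIONS

For a positive definite $\Sigma$, define

$${\rm dep}(\Sigma)=\inf\{\ell(A):{\rm tr}(\Sigma A)\le0\}.$$

By monotonicity, it is equivalent to require ${\rm tr}(\Sigma A)=0$. So this is the Tyler shape depth, with center zero, introduced for robust estimation by Paindaveine and Van Bever [15]. It is also the halfspace depth of $\Sigma/{\rm tr}\,\Sigma$ in the law of $xx^\top/|x|^2$. Its supremum over $\Sigma$ is unchanged by invertible linear maps of $x$.

### 3.1 | Two coefficients, $p=2$

**Theorem 3.1.** *(exact value for two coefficients). Let $p=2$.*

1. *For every $\mu$ satisfying the standing assumption,*
$$w^*(\mu)=\sup_{\Sigma\succ0}{\rm dep}(\Sigma)\in[1/3,\,1/2].$$
2. *If $x=(1,t)^\top$ with $t$ uniform on an interval, then $w^*(\mu)=\sqrt2-1$.*

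*Proof.* See Appendix A for Clause 1 and Section 4.1 for Clause 2. □

*Remark* 1. Clause 2 is the univariate setting of Le and Clarke [13], with Gaussian errors. However the data are smoothed or stacked before a line is reported, there is a true line for which the LM does at least as well on more than 41% of the interval.

### 3.2 | Elliptical features, $p\ge3$

Call $\mu$ *elliptical with scatter* $\Omega\succ0$ if $x$ is a nonzero random multiple of an $N(0,\Omega)$ vector. This covers centered elliptical laws, and also $(1,t^\top)^\top$ with $t$ multivariate Cauchy. Call $\mu$ *matched* if, in addition, $\Omega$ is proportional to $X^\top X$. With $U$ uniform on the unit sphere of $\mathbb R^p$, write

$$q_p(\tau)=P(U_1^2\ge\tau).$$

**Theorem 3.2.** *(three levels of improvement). Let $p\ge3$, let $\mu$ be elliptical, and consider predictors with linear output.*

1. *For every scatter matrix, $w^*(\mu)=q_p(1/2)$.*

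2. *Let $\mu$ be matched and $0<\rho<1$. Let $w_\rho$ be the infimum of $w(\delta)$ over those $\delta$ whose IMSE is at most $\rho$ times that of the LM for at least one $\beta$. There are positive $c,C,p_0$, depending only on $\rho$, such that*
$$e^{-C\sqrt p}\le w_\rho\le e^{-c\sqrt p}\qquad(p\ge p_0).$$

3. *Let $\mu$ be matched. Every $\delta$ that is admissible under IMSE satisfies*
$$w(\delta)\ge q_p\!\left(\frac2{p+2}\right).$$
*Equality holds for the generalized Bayes rule under the harmonic prior $|X\beta|^{2-p}$, which is admissible.*

*Proof.* See Appendix B. □

*Remark* 2. Counting ties in favor of the LM is not what produces the bounds. In Theorem 3.1 and Clause 1 of Theorem 3.2, they also hold for the region where the LM wins strictly, unless the two MSEs are identical for all $x$ and $\beta$. See Section A.1.

### 3.3 | Intuition behind the results

For $p=2$, no estimator makes a fixed weighted gain ${\rm tr}(\Sigma D(\theta))$ positive everywhere. Where this gain is nonpositive, the LM wins with probability at least ${\rm dep}(\Sigma)$. Theorem 3.1 says that there is no other obstacle. Above the maximal depth, one can find gain matrices that average to zero although each is positive at most $x$. The construction arranges them in a periodic pattern across the parameter space.

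For $p\ge3$, shrinking by $aZ/|Z|^2$ gives, far from the origin, a gain matrix nearly proportional to $2I-(a+4)uu^\top$, where $u=\theta/|\theta|$. The LM then wins on a cone of measure $q_p(2/(a+4))$. Clause 1 corresponds to $a\downarrow0$, Clause 2 to $a$ of order $\sqrt p$, and Clause 3 to $a=p-2$. This calculation is familiar. The theorem shows that no other estimator, however asymmetric, does better.

## 4 | WORKED EXAMPLES

### 4.1 | A straight line on an interval

We deduce Clause 2 of Theorem 3.1 from Clause 1. By invariance, take $t$ uniform on $[-1,1]$. Identify $A$ with the quadratic $q(t)=(1,t)A(1,t)^\top$. Put $c=\sqrt2-1$, so that $(1-c^2)/2=c$.

Let $\Sigma={\rm diag}(1,c^2)$. The condition ${\rm tr}(\Sigma A)=0$ means $q(t)=\alpha(t^2-c^2)+\gamma t$. If $\alpha=0$, then $P(q\le0)\ge1/2$. Otherwise, after reflecting $t$ if needed, the roots are $s\ge c$ and $-c^2/s$. The interval between them has probability

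$$\tfrac12\{\min(s,1)+c^2/s\}\in[\,c,\ (1+c^2)/2\,]=[c,1-c].$$

Up to endpoints, $\{q\le0\}$ is this interval or its complement. Hence ${\rm dep}(\Sigma)\ge c$.

Conversely, the three quadratics

$$2(t^2-c^2),\qquad(1-t)(c^2+t),\qquad(1+t)(c^2-t)$$

sum to zero, and each is nonpositive with probability exactly $c$. For any $\Sigma$, one of them has ${\rm tr}(\Sigma A)\le0$. So ${\rm dep}(\Sigma)\le c$. □

### 4.2 | Matched elliptical features

Since $U_1^2$ has the ${\rm Beta}(1/2,(p-1)/2)$ law, Theorem 3.2 gives the following optimal values.

| $p$ | 3 | 5 | 7 | 11 | $\to\infty$ |
|---|---|---|---|---|---|
| Any linear output | 0.293 | 0.116 | 0.050 | 0.010 | 0 |
| Admissible linear output | 0.368 | 0.275 | 0.238 | 0.207 | 0.157 |

The first row is asymptotic to $\sqrt{8/(\pi p)}\,2^{-p/2}$, and the second tends to $P(\chi^2_1\ge2)$. In high dimension, then, the winning region can be made exponentially small, but only by a predictor whose IMSE can be uniformly improved.

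## 5 | DISCUSSION

A region on which the LM beats a partially interpretable predictor need not reflect poor tuning or locally good model fit. In our setting, every predictor that reports a linear formula leaves such a region for some true coefficients, and its probability cannot be made arbitrarily small. This is a worst-case statement, and it does not identify the cause of the regions in any particular dataset.

The bounds on $w^*$ from below persist if $\sigma$ is unknown or if nonlinear regression functions are allowed alongside linear ones. The constructions use the known $\sigma$ and a correct LM. Some restriction on the regression function is unavoidable. Adding a function $r$ that vanishes at the design points changes the gain to $x^\top Dx+2r(x)x^\top b$. If $b\ne0$, a suitable $r$ makes this negative almost everywhere, while if $b\equiv0$ then $D\preceq0$ by (2).

The periodic predictors used for Theorem 3.1 have very small gains and serve only to prove sharpness. For $p\ge3$ and nonelliptical features, such as the Legendre polynomials in the examples of Le and Clarke [13], we have proved that $w^*(\mu)$ is positive but have not found its value.

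## APPENDIX A. PROOF OF THEOREM 3.1

### A.1 A lower bound in every dimension

The following lemma extends the information inequality argument of Hodges and Lehmann [11] and Stein [19] to weights that vary with $\theta$.

**Lemma A.1.** *Let $\Sigma(\theta)\succ0$ be smooth on $\mathbb R^p\setminus\{0\}$, with divergence-free rows and $\|\Sigma(\theta)\|\le C|\theta|^{2-p}$. If ${\rm tr}(\Sigma D)\ge0$ for all $\theta\ne0$, then ${\rm tr}(\Sigma D)=0$ almost everywhere. Consequently,*

$$w^*(\mu)\ge\inf_{\theta\ne0}{\rm dep}(\Sigma(\theta)).$$

*Proof.* For $R>1$, let $\zeta=1$ on $|\theta|\le R$, let $\zeta=2-\log|\theta|/\log R$ on $R\le|\theta|\le R^2$, and let $\zeta=0$ beyond. Use (2) and integrate by parts. The boundary term on a sphere of radius $\epsilon$ about the origin is $O(\epsilon)$, so

$$\int\zeta^2\,{\rm tr}(\Sigma D)\le\int\left(4\zeta\nabla\zeta^\top\Sigma b-\zeta^2b^\top\Sigma b\right)\le4\int\nabla\zeta^\top\Sigma\nabla\zeta\le\frac{C'}{\log R}.$$

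Letting $R\to\infty$ proves the first claim. If $w(\delta)$ were below every ${\rm dep}(\Sigma(\theta))$, then ${\rm tr}(\Sigma D)$ would be positive for all $\theta\neq0$, contradicting that claim. □

In the settings of Remark 2, a nonzero quadratic form vanishes only on a $\mu$-null set. Suppose the strict winning region always has measure below $\inf{\rm dep}(\Sigma(\theta))$. Then at each $\theta\neq0$, either $D=0$ or ${\rm tr}(\Sigma D)>0$. The lemma and continuity give $D\equiv0$, which proves that remark.

For $p=2$, every constant $\Sigma$ is allowed, so $w^*(\mu)\ge d^*:=\sup_\Sigma{\rm dep}(\Sigma)$.

Also $d^*\le1/2$, because $\ell(A)+\ell(-A)=1$ for $A\ne0$. Every probability law in the plane has a point of halfspace depth at least $1/3$; see Rado [16]. Apply this to $xx^\top/|x|^2$ in the plane of trace-one matrices. Points that are not positive definite have depth zero there, so $d^*\ge1/3$.

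### A.2 The matching construction

Fix $\eta>d^*$ and write $\mathcal C=\mathcal C_\eta$. We construct a smooth periodic field $F$ with $e(F)\in\mathcal C$ everywhere. Step 2 adapts the lamination method of convex integration; see Gromov [10] and Müller and Šverák [14].

**Step 1: the convex hull of $\mathcal C$ contains $0$.** Otherwise, since the hull is open, some symmetric $\Sigma$ has ${\rm tr}(\Sigma A)>0$ for all $A\in\mathcal C$. As $\mathcal C$ contains every nonzero $A\succeq0$, this $\Sigma$ is positive definite. Then ${\rm dep}(\Sigma)\ge\eta$, a contradiction.

**Step 2: a solution outside thin strips.** A *strip* of width $\omega>0$ is a set $\{y:|\nu^\top y-c|\le\omega/2\}$ with $|\nu|=1$. Call $A$ *attainable* if there is an $M\ge1$ with the following property. For every bounded open convex polygon $P$ and every $\omega>0$, there is a $\phi\in C_c^\infty(P;\mathbb R^2)$ such that

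- $\|e(\phi)\|\le M$ everywhere, in operator norm;
- $A+e(\phi)-I/M\in\mathcal C$ on $\overline P$, outside finitely many strips of total width at most $\omega$.

Every member of $\mathcal C$ is attainable, with $\phi=0$, and the attainable set is closed upward. We show that it is convex.

Let $A=\lambda A_1+(1-\lambda)A_2$ with $0<\lambda<1$, where $A_i$ is attainable with constant $M_i$. If $A_1-A_2$ is semidefinite, then $A\succeq A_1$ or $A\succeq A_2$, and we are done. Otherwise its quadratic form in two variables factors, so

$$A_1-A_2=\tfrac12(a\nu^\top+\nu a^\top),\qquad|\nu|=1.$$

Given $P$ and $\omega$, remove strips of total width $\omega/3$ centered on the lines through the edges of $P$. This leaves a possibly empty open convex polygon $P'$ with closure in $P$. Choose $\chi\in C_c^\infty(P)$ with $0\le\chi\le1$ and $\chi=1$ on $P'$.

Take a continuous periodic sawtooth with slopes $1-\lambda$ and $-\lambda$, and mollify it to obtain $h$. Choose the period so small that $\|h\|_\infty\|\nabla\chi\|_\infty\le1$. Then choose the mollification so fine that the rounded corners of $h(\nu^\top y)$ in $\overline P$ are covered by finitely many strips, normal to $\nu$, of total width at most $\omega/3$. Put

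$$\phi_0(y)=\chi(y)h(\nu^\top y)a,$$

so that $\|e(\phi_0)\|\le2|a|$.

Removing the new strips from $P'$ leaves finitely many disjoint open convex polygons $P_1,\dots,P_N$. On each, $A+e(\phi_0)$ is constant and equals $A_1$ or $A_2$. On $P_k$, add the field supplied by the attainability of that matrix, with total strip width $\omega/(3N)$. The sum shows that $A$ is attainable with $M=2|a|+\max(M_1,M_2)$, which depends on neither $P$ nor $\omega$.

By Step 1, the matrix $0$ is attainable. Let $M$ be its constant.

**Step 3: repairing the strips.** The compact set $\{\nu\nu^\top:|\nu|=1\}$ lies in the open cone $\mathcal C$. Hence there is an $L>0$ such that

$$L\nu\nu^\top-(M+1)I\in\mathcal C\quad\text{for all unit }\nu.\tag{A1}$$

Fix a nonnegative $\chi_0\in C_c^\infty((-1,2)^2)$ equal to one on $[0,1]^2$. Choose $\omega$ with $9L\omega\|\nabla\chi_0\|_\infty\le1/M$. Apply Step 2 with $A=0$, $P=(0,1)^2$ and this $\omega$, and extend the resulting $\phi$ periodically. Let its strips have parameters $(\nu_k,c_k,\omega_k)$.

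Take smooth nondecreasing functions $H_k$ with $|H_k|\le\omega_k$ and $H_k'\ge1$ on $[-\omega_k/2,\omega_k/2]$. Let $\psi$ be the sum of all $\mathbb Z^2$-translates of

$$L\chi_0(y)\sum_kH_k(\nu_k^\top y-c_k)\nu_k.$$

Differentiating the $H_k$ contributes positive semidefinite terms to $e(\psi)$. On the part of the $k$th strip in $[0,1]^2$, their sum is at least $L\nu_k\nu_k^\top$. Differentiating $\chi_0$ contributes a matrix of norm at most $1/M$, since at most nine translates overlap.

Put $F=\phi+\psi$. Within $[0,1]^2$, off the strips we have $e(F)\succeq e(\phi)-I/M\in\mathcal C$. On the $k$th strip we have $e(F)\succeq L\nu_k\nu_k^\top-(M+1)I$, which lies in $\mathcal C$ by (A1). By periodicity, $e(F)\in\mathcal C$ everywhere.

**Step 4: the predictor.** Let $\delta=Z-\kappa^2F(\kappa Z)$. The field $F$ and its derivatives are bounded, so (1) gives

$$D(\theta)=2\kappa^3\{e(F)(\kappa\theta)+O(\kappa)\}$$

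uniformly in $\theta$. The range of $e(F)$ is a compact subset of the open cone $\mathcal C$. For small $\kappa>0$, therefore, $D(\theta)\in\mathcal C$ for every $\theta$, and $w(\delta)\le\eta$. Letting $\eta\downarrow d^*$ completes the proof. □

## APPENDIX B. PROOF OF THEOREM 3.2

Let $B$ be the symmetric square root of the scatter matrix in canonical coordinates, and put $\ell_0(A)=P(U^\top AU\le0)$. Then $\ell(A)=\ell_0(BAB)$. In the matched case $\ell=\ell_0$. The IMSE is a constant multiple of $E_\theta|\delta-\theta|^2$.

### B.1 Clause 1

**Lower bound.** We first show that, for any unit vector $u$,

$${\rm tr}\,A+(p-2)u^\top Au\le0\quad\Longrightarrow\quad\ell_0(A)\ge q_p(1/2).\tag{B1}$$

Let $a_1\le\dots\le a_p$ be the eigenvalues of $A$. The hypothesis gives $(p-1)a_1+\sum_{i\ge2}a_i\le0$. The case $A=0$ is trivial. Otherwise $a_1<0$, and we scale so that $a_1=-1$.

For independent standard normal $N_i$, the variables

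$$T=\frac{N_1^2}{\sum_{i\ge2}N_i^2},\qquad S=\frac{\sum_{i\ge2}a_iN_i^2}{\sum_{i\ge2}N_i^2}$$

are independent, with $S\ge-1$ and $ES\le1$. Writing $\overline F(s)=P(T\ge s)$, we have $\ell_0(A)=E\overline F(S)$.

The density $k(s)\propto s^{-1/2}(1+s)^{-p/2}$ of $T$ is decreasing, so $\overline F$ is convex on $[0,\infty)$. Also $k(s)\ge k(1)s^{-1/2}$ on $(0,1)$, which gives $1-\overline F(1)\ge2k(1)$. Since $\overline F=1$ on $[-1,0]$, these two facts show that

$$\overline F(s)\ge\overline F(1)-k(1)(s-1)\qquad(s\ge-1).$$

Taking expectations gives $\ell_0(A)\ge\overline F(1)=q_p(1/2)$, which is (B1).

Now put

$$\Sigma_1(\theta)=|\theta|^{2-p}I+(p-2)|\theta|^{-p}\theta\theta^\top .$$

The divergences of the two terms are $(2-p)|\theta|^{-p}\theta$ and $(p-2)|\theta|^{-p}\theta$, and they cancel. The field $\Sigma(\theta)=B\Sigma_1(B^{-1}\theta)B$ is then also divergence free. By (B1), its depth is at least $q_p(1/2)$ everywhere. Lemma A.1 gives $w^*(\mu)\ge q_p(1/2)$.

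**Upper bound.** We use a standard shrinkage rule of the kind in Berger [2]. The threshold $1/2$ is the one in the familiar condition that a trace exceed twice the largest eigenvalue; see Bock [4] and Brown [6].

Let $h(y)=-ay/(1+|y|^2)$ with $a>0$, and let $\delta=Z+B^{-1}h(B^{-1}Z)$. With $\tau=2/(a+4)$,

$$G_h(y)=\frac{a(a+4)}{1+|y|^2}\left(\tau I-\frac{yy^\top}{1+|y|^2}\right).$$

By (1), $BD(\theta)B$ is a positive multiple of $\tau I-Q$, for some $Q\succeq0$ with ${\rm tr}\,Q\le1$.

We claim that $\ell_0(I/2-Q)\le q_p(1/2)$ for all such $Q$. Let $\lambda$ be its largest eigenvalue, with eigenvector along the first axis. If $\lambda\le1/2$, then $I/2-Q$ is positive semidefinite, and it is nonzero because $p\ge3$. So $\ell_0(I/2-Q)=0$. If $\lambda>1/2$, then

$$U^\top QU\le\lambda U_1^2+(1-\lambda)(1-U_1^2),$$

which reaches $1/2$ only when $U_1^2\ge1/2$. This proves the claim.

For $\eta>q_p(1/2)$, the matrices $I/2-Q$ thus form a compact subset of the open set $\{\ell_0<\eta\}$. For small $a$, all the matrices $\tau I-Q$ lie in that set too, and $w(\delta)\le\eta$. □

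### B.2 Clause 2

**Lower bound.** After a translation, assume $E_0|\delta|^2\le\rho p$. Give $\theta$ the prior $N(0,sI)$, where $s=(1-\rho^{1/(p+2)})^{1/2}$. Let $\Lambda$ be the likelihood ratio of $N(0,(1+s)I)$ to $N(0,I)$. A Gaussian integral gives

$$E_0(\Lambda^2|Z|^2)=p\,\frac{1+s}{1-s}\,(1-s^2)^{-p/2}.$$

By Cauchy–Schwarz, which also gives the needed integrability,

$$E\,\theta^\top\delta=\frac{s}{1+s}E_0(\Lambda Z^\top\delta)\le sp\sqrt\rho\,(1-s^2)^{-(p+2)/4}=sp\rho^{1/4}.$$

Since $E|\theta|^2=sp$, we get $-E\,\theta^\top b(\theta)\ge sp(1-\rho^{1/4})$, and hence

$$E|b(\theta)|^2\ge sp(1-\rho^{1/4})^2 .$$

Now $sp\sim\{p\log(1/\rho)\}^{1/2}$, so some $\theta$ has $|b(\theta)|^2\ge c_1\sqrt p$, with $c_1>0$ depending only on $\rho$. As $D\preceq I-bb^\top$, it follows that $w(\delta)\ge q_p(1/(c_1\sqrt p))$. For $\tau\le1/2$,

$$q_p(\tau)\ge P(N_1^2\ge4p\tau)\,P(\chi^2_{p-1}\le2p)\ge\tfrac12P(N_1^2\ge4p\tau).$$

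This gives $w(\delta)\ge e^{-C\sqrt p}$ for large $p$.

**Upper bound.** Put $a=8\sqrt p/\rho$ and

$$s(t)=\frac1{\max\{1,(t-p)/a\}},\qquad\delta=\{1-s(|Z|^2)\}Z.$$

This estimator vanishes unless $|Z|^2>p+a$. Since ${\rm Var}_0|Z|^2=2p$,

$$E_0|\delta|^2\le2p^2/a^2+2p/a\le\rho p.$$

Write $s=s(|Z|^2)$ and rotate so that $\theta$ lies on the first axis. Because $|s'|\le s^2/a$ and $a\ge8$, (1) gives

$$D(\theta)\succeq E\left(2sI-\tfrac32s^2ZZ^\top\right).\tag{B2}$$

The right side is diagonal by symmetry. For $j\ge2$, $s\le1$ is nonincreasing in $Z_j^2$ and $EZ_j^2=1$, so $Es^2Z_j^2\le Es$.

For $j=1$, put $\xi=\sum_{j\ge2}Z_j^2-p$. It is independent of $Z_1$ and has $E\xi^2=2p-1\le a^2$. Since $s\cdot(|Z|^2-p)\le a$,

$$s^2Z_1^2\le as+s|\xi|.$$

The function $1/s(\cdot)$ is at least one and is $(1/a)$-Lipschitz. With $s_0=s(p+Z_1^2)$, this gives

$$\frac{s_0}{1+|\xi|/a}\le s\le s_0(1+|\xi|/a).$$

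Thus $Es|\xi|\le2aEs_0$, and $Es\ge Es_0/2$ by Jensen's inequality. Hence $Es^2Z_1^2\le5aEs$. Substituting in (B2),

$$D(\theta)\succeq\tfrac12(Es)\,{\rm diag}(1-15a,1,\dots,1).$$

The spherical cap bound $q_p(\tau)\le2e^{-p\tau/2}$, see Ball [1], now gives

$$w(\delta)\le q_p(1/(15a))\le2e^{-\rho\sqrt p/240}.\qquad\square$$

### B.3 Clause 3

We use the following results of Brown [5] for the loss $|\delta-\theta|^2$. The second is also stated in Section 3.1 of Berger et al. [3].

(i) Every admissible estimator equals $Z+\nabla\log m(Z)$ almost surely, where $m(z)=\int e^{-|z-\theta|^2/2}\pi(d\theta)$ is finite everywhere and $\pi$ is a nonzero measure.

(ii) Suppose $\nabla\log m$ is bounded. This estimator is inadmissible if $\int_1^\infty r^{1-p}E\{1/m(rU)\}\,dr<\infty$. It is admissible if $\int_1^\infty r^{1-p}/E\{m(rU)\}\,dr=\infty$.

**Lower bound.** Suppose $\delta$ is admissible and $w(\delta)<q_p(2/(p+2))$. Choose $a\in(0,p-2)$ with

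$$w(\delta)<q_p(2/(a+4)).\tag{B3}$$

Take $m$ from (i) and put $g=\nabla\log m$. We first show that $g$ is bounded.

If $\lambda$ is the largest eigenvalue of $I-D(\theta)$, then $q_p(1/\lambda)\le w(\delta)<1$. So $\lambda$ is bounded in $\theta$, and therefore so is $E_\theta|g(Z)|^2$. The function $\log m(z)+|z|^2/2$ is convex. Monotonicity of its gradient gives

$$\{g(\theta)^\top y\}_+\le|y|\{|g(\theta+y)|+|y|\}.$$

Averaging over $y\sim N(0,I)$ bounds $|g(\theta)|/\sqrt{2\pi}$ uniformly in $\theta$.

It follows that $v(\theta)=E_\theta\log m(Z)$ differs from $\log m(\theta)$ by a bounded amount, and that $b=\nabla v$. For $H=e^{v/2}$ we have $G_b=-4\nabla^2H/H$. By (2),

$$\ell_0(-\nabla^2H)\le w(\delta)\quad\text{everywhere}.\tag{B4}$$

We compare $H$ with a radial function, as is done for fully nonlinear equations in Cutrì and Leoni [7]. Let $V(\theta)=|\theta|^{-a/2}$. The matrix $-\nabla^2V$ is a positive multiple of $2I-(a+4)uu^\top$, with $u=\theta/|\theta|$. Thus $\ell_0(-\nabla^2V)=q_p(2/(a+4))$.

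Let $c=\min_{|\theta|=1}H>0$, and suppose $H-cV$ is negative somewhere in $|\theta|>1$. Since $H>0$ and $V\to0$ at infinity, it attains a negative minimum in that region. At the minimum, $-c\nabla^2V\succeq-\nabla^2H$. By (B4), $q_p(2/(a+4))\le w(\delta)$, contradicting (B3).

Hence $H\ge cV$ on $|\theta|\ge1$, so $m(z)\ge c'|z|^{-a}$ there for some $c'>0$. Since $a<p-2$, the first integral in (ii) converges, and $\delta$ is inadmissible. This contradiction proves the bound.

**Attainment.** For the harmonic prior of Stein [20], with $r=|z|$,

$$m(z)\propto\int_0^1t^{p/2-2}e^{-tr^2/2}\,dt.$$

Integration by parts gives $g(z)=-\varphi(r)z/r^2$, where

$$\varphi(r)=p-2-2\Big/\int_0^1t^{p/2-2}e^{(1-t)r^2/2}\,dt$$

increases from $0$ to $p-2$. The field $g$ is bounded and Lipschitz, and $m(z)\le C|z|^{2-p}$. By (ii), the estimator is admissible.

With $s=\varphi/r^2$ and $u=z/r$,

$$G_g=2sI-(4s+s\varphi-2\varphi'/r)uu^\top\succeq s\{2I-(p+2)uu^\top\}.$$

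By (1), $D(\theta)$ dominates a positive multiple of $\tau I-Q$, where $\tau=2/(p+2)$ and $Q=E_\theta(suu^\top)/E_\theta s$.

Put $\theta$ on the first axis. Given $|Z|=r$, the law of $u_1^2$ is that of $U_1^2$ reweighted by the nondecreasing function $\cosh(r|\theta||U_1|)$. Hence $Q_{11}\ge1/p$. Also $Q\succeq0$ has trace one and is invariant under orthogonal maps fixing that axis. So, for some $\kappa\in[0,1]$,

$$U^\top QU=\kappa U_1^2+(1-\kappa)/p.$$

Because $1/p<\tau$, this reaches $\tau$ only if $U_1^2\ge\tau$. Therefore $\ell_0(D(\theta))\le q_p(2/(p+2))$ for every $\theta$, which matches the lower bound. □
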